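# How sparse can non-negative least squares be? An exact bound on false positives for all designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-negative least squares (NNLS) returns sparse solutions without regularization, but how sparse they are depends on the design. We determine the best that any design can do. Suppose that the noise is Gaussian and that a strong signal has a uniformly random support $S$ of size $s$ among $p$ predictors. Then the number of false positives is stochastically at least the number of interior runs of odd length in $S$, plus a fair coin. This holds for every design in general position, and deconvolution with a wide Gaussian kernel attains the bound in the limit.

Consequently, the smallest expected size of the active set is within one of the harmonic mean $2sp/(s+p)$. The same number gives the smallest prediction risk, and an optimally tuned non-negative lasso improves on it by at most one. We also determine the stability that sparsity costs. For integers $d=o(\log(p/s))$, well-conditioned supports and $d$ false positives per true variable, the best squared separating hyperplane constant is $s^{-1}(s/p)^{(4+o(1))/d}$.

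## 1. Introduction

We study the model
$$y=X\beta^*+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I),\tag{1.1}$$
in which $X\in\mathbb R^{n\times p}$ is fixed and $\beta^*\succeq0$ has support $S$ of size $s$, $1\le s<p$. An NNLS estimator is a minimizer $\hat\beta$ of $\|y-X\beta\|_2^2$ over $\beta\succeq0$. Its *active set* is $F=\{j:\hat\beta_j>0\}$.

Slawski and Hein [22] and Meinshausen [16] showed that, for suitable designs, NNLS predicts and estimates about as well as the lasso; see also [13]. In [22] the size of $F$ has a special role, since the authors' case for a small $\ell_\infty$-error rests on $|F|$ being a constant multiple of $s$. They compute the distribution of $|F|$ for equi-correlated design and find that correlation makes the active set smaller. They also observe very sparse solutions in a deconvolution experiment.

This suggests an extremal question: *which design makes the active set smallest, and how small can it be?* One might expect $|F|\approx s\log(p/s)$, the usual price of an unknown support. Alternatively, one might hope that a well-chosen design achieves $|F|\approx s$. For $s=o(p)$ the answer is $2s$, and for all $s$ and $p$ there is an exact extremal distribution.

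Earlier work concerns individual designs. The probabilities of the possible sizes of $F$ are the chi-bar-squared weights of constrained inference [20], also called conic intrinsic volumes [1]. A solution with at most $\operatorname{rank}(X)$ non-zero entries always exists; see e.g. [24]. Duval and Peyré [8] showed that, under a non-degeneracy condition and at low noise, the lasso on a fine grid doubles each spike. Our result says that for NNLS no design avoids this doubling on average.

The geometric tools are classical. Perles and Shephard [18] and Grünbaum [10] related angle sums of polytopes to face numbers of projections and used this to bound them. Donoho and Tanner [5] used cyclic polytopes for noiseless recovery. To our knowledge, the extremal problem for the active set has not been considered.

*Outline and contributions of the paper.* Section 2 gives the extremal distribution and a family of designs attaining it. Section 3 deduces the smallest possible prediction error and compares it with that of the non-negative lasso. Section 4 shows that small active sets force unstable estimation, and finds the sharp exponent of this trade-off. Section 5 discusses selected designs and what remains open. Proofs are in the appendix.

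*Notation.* Subscripts select columns or entries, and $\Sigma=X^\top X/n$. The smallest eigenvalue of $\Sigma_{SS}$ is $\phi_{\min}(S)$. We write $\Pi_S^\perp$ for the projection onto the orthogonal complement of the columns of $X_S$, and set
$$\mathcal T_S=\{\delta\in\mathbb R^p:\delta_{S^c}\succeq0\}.$$
A *random support* is a uniformly distributed $s$-subset of $\{1,\dots,p\}$, independent of the noise. The matrix $G_m$ is $m\times n$ with independent standard Gaussian entries. The letters $c,C$ denote positive universal constants.

*Normalization.* Columns are scaled so that $\|X_j\|_2^2=n$. Positive rescaling of the columns changes neither the active sets nor the fitted values.

*General linear position.* Throughout, any $\min\{n,p\}$ columns of $X$ are linearly independent, and
$$n\ge\min\{2s+1,p\}.\tag{1.2}$$
In particular, $p\gg n$ is allowed.

## 2. Size of the active set: an exact bound for all designs

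### 2.1 False positives for a strong signal

Following [22], put $Z=\Pi_S^\perp X_{S^c}$ and $\xi=\Pi_S^\perp\varepsilon$, and consider the off-support problem
$$\min_{b\succeq0}\|\xi-Zb\|_2^2.\tag{2.1}$$
Let $N_S$ be the smallest number of non-zero entries of a minimizer, and let $\nu(S)=\mathbf E N_S$, where $S$ is fixed.

If an NNLS estimator has $S\subseteq F$, then $\hat\beta_{S^c}$ solves (2.1), so $|F\setminus S|\ge N_S$. Conversely, fix the noise and let $\min_{j\in S}\beta_j^*$ be large enough. Then a sparsest solution of (2.1) extends to an NNLS estimator with $S\subseteq F$ [22, Lemma 2]. Thus $N_S$ is the number of false positives for a strong signal. Its distribution does not depend on $\sigma$.

### 2.2 Reduction to the noiseless case

Say that a matrix $Y$ with $p$ columns *identifies* $S$ if $\ker Y\cap\mathcal T_S=\{0\}$. This means that NNLS with design $Y$ recovers every non-negative vector supported on $S$ in the absence of noise. The first lemma expresses the law of $N_S$ through random compressions of the design.

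**Lemma 1.** *For fixed $S$ and $0\le k<n-s$,*
$$\mathbf P(N_S\le k)=\tfrac12\mathbf P(G_{s+k}X\text{ identifies }S)+\tfrac12\mathbf P(G_{s+k+1}X\text{ identifies }S).$$

A *run* of $S$ is a maximal set of consecutive integers contained in $S$. It is *interior* if it contains neither $1$ nor $p$. Define
$$\omega(S)=\text{the number of interior runs of }S\text{ of odd length}.$$
For example, $\omega(\{1,3,4,7,9,10,11\})=2$ when $p=12$. Always $\omega(S)\le\min\{s,p-s-1\}$.

The second lemma restates Shephard's description of the faces of cyclic polytopes [21] and McMullen's upper bound theorem [14].

**Lemma 2.** *Let $Y$ be an $m\times p$ matrix.*

(i) *If $m<p$ and all $m\times m$ minors of $Y$ are positive, then $Y$ identifies $S$ if and only if $s+\omega(S)+1\le m$.*

(ii) *For arbitrary $Y$, the number of identified $s$-sets is at most the number of $s$-sets with $s+\omega(S)+1\le m$.*

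### 2.3 Lower bound

Let $B$ be a Bernoulli$(1/2)$ variable independent of $S$.

**Theorem 1.** *For every design, a random support $S$ and every $k\ge0$,*
$$\mathbf P(N_S\le k)\le\mathbf P(\omega(S)+B\le k).$$
*Consequently, whatever the non-zero coefficients of $\beta^*$ are, every NNLS estimator satisfies*
$$\mathbf P(S\subseteq F,\ |F\setminus S|\le k)\le\mathbf P(\omega(S)+B\le k).$$

The case $k=0$ bounds the probability of exact support recovery without thresholding. For $s=2$, for instance, no design achieves more than $1/(p-1)$. The mean of the extremal distribution is explicit.

**Proposition 1.** *For a random support, $\nu^*=\mathbf E[\omega(S)+B]$ satisfies*
$$\nu^*=\frac12+(p-s-1)\sum_{l=1}^s(-1)^{l-1}\frac{\binom sl}{\binom pl},\qquad\Big|s+\nu^*-\frac{2sp}{s+p}\Big|\le1.$$

### 2.4 A design attaining the bound

Take distinct sampling points $u_1,\dots,u_n$ and centres $\mu_1<\dots<\mu_p$. Let $X^{(h)}$ be the normalized version of the matrix
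$$\Big(\exp\big\{-(u_i-\mu_j)^2/(2h^2)\big\}\Big)_{i\le n,\ j\le p}.$$
This is the deconvolution design of [22, Section 6.1] with kernel width $h$. Its columns are in general linear position because the Gaussian kernel is strictly totally positive [12].

**Theorem 2.** *For the design $X^{(h)}$ and every fixed $S$, the variable $N_S$ converges in distribution to $\omega(S)+B$ as $h\to\infty$.*

Hence Theorem 1 is sharp for all $(n,p,s)$ satisfying (1.2), simultaneously in $k$. The proof uses the polynomial structure of kernels in the flat limit, familiar from interpolation theory [6].

**Remark 1.** Averaging over supports is essential in Theorem 1. For a single known support, one can order the columns so that $\omega(S)=0$, and Theorem 2 then gives $N_S\to B$.

## 3. The smallest possible prediction error

Define the worst-case risk on a support by
$$\mathcal R(S)=\sup\Big\{\sigma^{-2}\,\mathbf E\|X\hat\beta-X\beta^*\|_2^2:\ \beta^*\succeq0,\ \beta^*_{S^c}=0\Big\}.$$
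The corresponding mean squared prediction error is $\sigma^2\mathcal R(S)/n$.

Let $\hat\beta^\lambda$ be a non-negative lasso estimator, which minimizes $\frac1n\|y-X\beta\|_2^2+\lambda\mathbf 1^\top\beta$ over $\beta\succeq0$. Define $\mathcal R^{\ell_1}(S)$ like $\mathcal R(S)$, with $\inf_{\lambda\ge0}\|X\hat\beta^\lambda-X\beta^*\|_2^2$ inside the expectation. This allows $\lambda$ to be chosen with knowledge of both $\beta^*$ and the noise.

**Theorem 3.** *Let $\mathbf E_S$ denote the average over supports of size $s$, and let the infima run over $n\times p$ designs.*

(i) $\inf_X\mathbf E_S\mathcal R(S)=s+\nu^*$.

(ii) $s+\nu^*\le\inf_X\max_{|S|=s}\mathcal R(S)\le2s+\frac12$.

(iii) *If $X$ identifies all sets of size $s$, then $\mathbf E_S\mathcal R^{\ell_1}(S)\ge s+\nu^*-1$.*

**Comparison with the fast rate bound.** The bounds of [16, 22] have order $\sigma^2s\log(p)/n$ and assume a restricted eigenvalue or compatibility condition. For $s=o(p)$, part (ii) gives the value $(2+O(1/s+s/p))\sigma^2s/n$, uniformly over all supports and signal strengths. At the best design, NNLS therefore pays a factor of two over least squares with known support. By part (iii), an $\ell_1$-penalty cannot remove this factor.

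## 4. Sparsity of the solution versus stability

The designs of Theorem 2 become singular as $h\to\infty$. We now show that some loss of stability is unavoidable, and determine how much.

### 4.1 A lower bound on the $\ell_\infty$-error

The first result needs no conditioning assumption.

**Theorem 4.** *Let $S$ be a random support and $0<t\le1/2$. For every design, with probability at least $1-2t^s$, every NNLS estimator with $S\subseteq F$ and $|F|<n$ satisfies*
$$\|\hat\beta-\beta^*\|_\infty\ge\frac{\|\hat\beta-\beta^*\|_1}{|F|}\ge\frac{t\,\sigma}{12\sqrt{n\log(p+1)}}\binom ps^{1/|F|}.$$

**Discussion.** On this event, an $\ell_\infty$-error of order $\sigma\sqrt{\log(p)/n}$ requires $|F|$ to be at least of order $s\log(p/s)/\log\log p$. The scenario considered after Theorem 4 of [22] combines that error with $|F|=O(s)$. For typical supports, it is therefore possible only if $p/s$ is at most a power of $\log p$.

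### 4.2 The separating hyperplane constant

The noise sensitivity of NNLS is measured in [22] by $\phi_{\min}(S)$ and by
$$\tau(S)=\min\big\{\|X\delta\|_2/\sqrt n:\ \delta\in\mathcal T_S,\ \mathbf 1^\top\delta_{S^c}=1\big\}.$$
For equi-correlated design, $\tau^2(S)$ has order $1/s$ when $p\ge 2s$. We therefore use the scale $s\tau^2(S)$.

**Theorem 5.** *Let $d\ge1$ and $\kappa,\phi\in(0,1]$. Suppose that at least half of the supports of size $s$ satisfy*
$$\nu(S)\le ds,\qquad s\tau^2(S)\ge\kappa,\qquad\phi_{\min}(S)\ge\phi.\tag{4.1}$$
*Then, for every $\theta\in[1/(2\sqrt s),1/2]$,*
$$4(1-\theta)\log\frac ps\le(1+C\theta)\,d\log\frac{C}{\theta^4\kappa}+2\log\frac1\phi.$$

The constant 4 cannot be improved.

**Theorem 6.** *Let $s\to\infty$, and let $d\ge1$ be an integer, possibly varying, with $\log(p/s)/d\to\infty$. There are designs of full column rank for which*
$$s\tau^2(S)\ge(s/p)^{(4+o(1))/d}\quad\text{for all }|S|=s,$$
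*and for which all but a vanishing fraction of the supports satisfy*
$$\nu(S)\le(1+o(1))\,ds,\qquad\phi_{\min}(S)\ge(s/p)^{o(1/d)}.$$
*These designs are self-regularizing in the sense of [22]: $\|Xb\|_2/\sqrt n\ge\frac12\|b\|_1$ for all $b\succeq0$.*

**Discussion.** In the regime of Theorem 6, apply Theorem 5 with $\phi=(s/p)^{o(1)}$ and $\theta=\max\{s^{-1/2},d/\log(p/s)\}$. This gives $\kappa\le(s/p)^{(4-o(1))/d}$. Hence the best separation compatible with $(1+o(1))d$ false positives per true variable is
$$\tau^2(S)=s^{-1}(s/p)^{(4+o(1))/d}.\tag{4.2}$$
In particular, the optimal size $|F|\approx2s$ is already attainable with $s\tau^2(S)=(s/p)^{4+o(1)}$.

The closest result we know is due to Bangachev, Bresler, Kogan and Polyanskiy [2, Theorem 1.5]. They bound from below, up to a constant factor, the dimension needed for a related margin to hold on all supports. Theorem 5 concerns the active set in any dimension, and its leading constant is sharp. The constant comes from packing points together with their normal vectors, an idea of Dudley [7] and of Bronshteyn and Ivanov [3]. The construction for Theorem 6 exposes faces by sums of squares, as is done for neighborly embeddings [11].

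## 5. Discussion of the analysis for selected designs

### 5.1 Orthonormal design

Here $N_S$ is binomial with parameters $p-s$ and $1/2$ [22]. The mean number of false positives is $(p-s)/2$. By Proposition 1, the best design reduces it by the factor $2s/(p+s)$, up to an additive error of one.

### 5.2 Equi-correlated design

Let $\Sigma=(1-\rho)I+\rho\mathbf 1\mathbf 1^\top$ with fixed $\rho\in(0,1)$. Then $s\tau^2(S)\ge\rho(1-\rho)$ and $\phi_{\min}(S)\ge1-\rho$ [22, Section 5.3]. Theorem 5 with $\theta=1/2$ and Lemma 3 in Appendix I give, for large $p/s$,
$$c_\rho\, s\log(p/s)\le\nu(S)\le1+s+2\Big(s+\frac{1-\rho}\rho\Big)\log(p/s).$$
By Theorem 5, this order is optimal among designs for which $s\tau^2(S)$ and $\phi_{\min}(S)$ are bounded below. It exceeds the unrestricted optimum by a logarithmic factor. The designs of Theorem 6 interpolate between the two.

### 5.3 Cases left open

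We prove (4.2) for integers $d$, and it follows for arbitrary $d\to\infty$ with $d=o(\log(p/s))$. For a fixed non-integer $d$, our bounds only place the optimal exponent between $4/d$ and $4/\lfloor d\rfloor$. The two bounds in Theorem 3(ii) differ by a constant factor when $s$ is proportional to $p$. Finally, our proofs use the rotation invariance of the noise and do not cover general sub-Gaussian errors.

## Appendix A: Standard facts on cones and polytopes

Let $K\subseteq\mathbb R^n$ be a polyhedral cone with polar $K^\circ$, and let $g$ be standard Gaussian. Let $D(K)$ be the dimension of the face of $K$ whose relative interior contains the projection $\Pi_Kg$.

**(F1) Statistical dimension** [1]. $\mathbf ED(K)=\mathbf E\|\Pi_Kg\|_2^2=\mathbf E\operatorname{dist}^2(g,K^\circ)$.

**(F2) Crofton formula** [1, Section 5], [19, Section 6.5]. If $K$ is not a subspace, then for $m\ge0$,
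$$\mathbf P(K\cap\ker G_m\ne\{0\})=2\,\mathbf P\big(D(K)\in\{m+1,m+3,\dots\}\big).$$
Adding the formulas for $m$ and $m+1$ gives
$$\mathbf P(D(K)\le m)=\tfrac12\mathbf P(K\cap\ker G_m=\{0\})+\tfrac12\mathbf P(K\cap\ker G_{m+1}=\{0\}).\tag{A.1}$$
For a subspace, (A.1) holds with $\le$ in place of equality.

**(F3) Upper bound theorem** [14]. An $r$-dimensional polytope with at most $p$ vertices has, in every dimension, at most as many faces as the convex hull of $p$ distinct points on the curve $(t,t^2,\dots,t^r)$.

**(F4) Gordon's inequality** [9], [4]. For $K\ne\{0\}$, with probability at least $1-e^{-t^2/2}$,
$$\|G_kz\|_2\ge\big(\sqrt{k-1}-\sqrt{\mathbf ED(K)}-t\big)\|z\|_2\quad\text{for all }z\in K.$$

**(F5) Intrinsic volumes** [15], [19]. For a polytope $P$, the intrinsic volume $V_m(P)$ is the sum over its $m$-faces of volume times external angle. It satisfies
$$V_m(P)\le V_1(P)^m/m!,\qquad V_1(P)=\sqrt{2\pi}\,\mathbf E\max_{x\in P}\langle g,x\rangle.$$

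**(F6) Random sign matrices** [23, Theorem 5.39]. Let $a\ge b$. With probability at least $1-2e^{-ct^2}$, all singular values of an $a\times b$ matrix of independent random signs lie within $C\sqrt b+t$ of $\sqrt a$.

## Appendix B: Proof of Lemma 1

The cone $T_S=X\mathcal T_S$ is the orthogonal sum of $\operatorname{span}(X_S)$ and $\operatorname{cone}(Z)$. The minimizers of (2.1) are the non-negative representations of the projection $z$ of $\xi$ onto $\operatorname{cone}(Z)$.

Suppose that $z$ lies in the relative interior of a face of dimension $k$. Every representation of $z$ uses only columns in that face, and by Carathéodory's theorem $k$ of them suffice. Moreover, $z$ is the orthogonal projection of $\xi$ onto the span of the face. It therefore almost surely avoids the spans of fewer than $k$ columns. With $g=\varepsilon/\sigma$, we obtain
$$s+N_S=D(T_S)\quad\text{almost surely}.\tag{B.1}$$

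If $X$ identifies $S$, then $T_S$ is not a subspace, since $-X_j\notin T_S$ for $j\notin S$. Also, $G_mX$ identifies $S$ exactly when $T_S\cap\ker G_m=\{0\}$. The claim is then (A.1) with $m=s+k$.

Otherwise, $\ker X\cap\mathcal T_S$ contains some $\delta\ne0$. By general linear position, $\delta$ has at least $n+1$ non-zero entries. For each such index $j$, both $X_j$ and $-X_j$ belong to $T_S$. Thus $T_S=\mathbb R^n$ and $N_S=n-s$, and both sides of the claimed identity vanish. ∎

## Appendix C: Proof of Lemma 2

(i) By Cramer's rule, any $m+1$ columns support a kernel vector with alternating signs, unique up to scaling. No smaller set supports a non-zero kernel vector.

Given a non-zero kernel vector $\delta$ whose support is not minimal, we can add a multiple of a kernel vector with smaller support so that one more entry vanishes and no sign is reversed. Repeating this produces a kernel vector of minimal support whose signs agree with those of $\delta$. Therefore $Y$ fails to identify $S$ exactly when $\mathcal T_S$ contains a vector with at least $m$ sign changes.

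To maximize the number of sign changes, we may take all entries outside $S$ to be positive. An interior run of length $l$ then contributes at most $l$ changes if $l$ is even, and $l+1$ if $l$ is odd. A run containing $1$ or $p$ contributes at most $l$. These values are attained simultaneously, so the maximum is $s+\omega(S)$.

(ii) If $m\ge p$, every $s$-set satisfies $s+\omega(S)+1\le m$. If $m\le s$, no set is identified, because $\mathcal T_S$ contains a half-space of dimension $s+1$.

Let $s<m<p$, and suppose that $Y$ identifies at least one set. Identification is an open condition, so after a perturbation we may assume general linear position. Since $\ker Y\cap\mathbb R_+^p=\{0\}$, the columns lie in an open half-space. Rescale them to lie in an affine hyperplane. Their convex hull is a polytope of dimension $m-1$ with at most $p$ vertices.

By linear programming duality, $Y$ identifies $S$ if and only if some $w$ satisfies $Y_S^\top w=0$ and $Y_{S^c}^\top w\succ0$. This says that $S$ is the vertex set of an $(s-1)$-face. By (F3), the number of such faces is largest for a Vandermonde matrix $(\mu_j^k)_{0\le k<m,\ j\le p}$ with increasing $\mu_j$. Part (i) applies to that matrix. ∎

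## Appendix D: Proofs of Theorem 1 and Proposition 1

*Proof of Theorem 1.* For $k<n-s$, average Lemma 1 over $S$ and apply Lemma 2(ii) to each realization of the Gaussian matrices. This gives
$$\mathbf P(N_S\le k)\le\tfrac12\mathbf P(\omega(S)+1\le k)+\tfrac12\mathbf P(\omega(S)\le k)=\mathbf P(\omega(S)+B\le k).$$
For $k\ge n-s$ the right side equals one, since $\omega(S)+B\le\min\{s+1,p-s\}\le n-s$ by (1.2). The second assertion follows from Section 2.1. ∎

*Proof of Proposition 1.* The $p-s$ elements of $S^c$ split $S$ into $p-s+1$ possibly empty runs. Their lengths are exchangeable, and $p-s-1$ of the runs are interior.

The first length is at least $l$ with probability $\binom sl/\binom pl$. Hence $\mathbf E\omega(S)=(p-s-1)O$, where
$$O=\sum_{l=1}^s(-1)^{l-1}\binom sl\Big/\binom pl$$
is the probability of an odd length. This proves the formula.

The probability $\pi_l=\binom{p-1-l}{s-l}/\binom ps$ of length $l$ satisfies
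$$(p-1-l)\pi_{l+1}=(s-l)\pi_l.\tag{D.1}$$
In particular, $\pi_{l+1}\le s\pi_l/(p-1)$. Summing over even $l$ gives $O\le s/(p+s-1)$, and therefore $\mathbf E\omega(S)\le s(p-s)/(p+s)$. Thus $s+\nu^*\le2sp/(p+s)+1/2$.

Summing (D.1) over even $l$ gives $(p+s)O=s+A$, where $A=\sum_l(-1)^{l-1}l\pi_l$. By (D.1), the sequence $l\pi_l$ is unimodal. It is bounded by one because $\pi_l$ is non-increasing. Hence $|A|\le1$, and
$$s+\nu^*-\frac{2sp}{p+s}=\frac12-\frac s{p+s}+\frac{(p-s-1)A}{p+s}\ge-1.\qquad∎$$

## Appendix E: Proof of Theorem 2

By Lemma 1, it suffices to prove the following for $1\le m\le n$. Almost surely, for all large $h$, the matrix $G_mX^{(h)}$ identifies $S$ if and only if $s+\omega(S)+1\le m$. For $m\ge p$ both statements hold, so let $m<p$.

Put $a=h^{-2}$ and $E_a=\operatorname{diag}(e^{-au_i^2/2})$. After positive rescaling of its columns, $X^{(h)}$ equals
$$\tilde X=E_a\big(e^{au_i\mu_j}\big)_{ij}=E_aU\Delta_aM+O(a^m).$$
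Here $U=(u_i^k)$ is $n\times m$, $M=(\mu_j^k)$ is $m\times p$, and $\Delta_a=\operatorname{diag}(a^k/k!)$, with $0\le k<m$.

The matrix $G_mU$ is almost surely invertible, and $E_a\to I$. Consequently,
$$\Delta_a^{-1}(G_mE_aU)^{-1}G_m\tilde X=M+O(a).$$
The left side has the same kernel as $G_m\tilde X$. For small $a$, all its maximal minors are positive. Lemma 2(i) completes the proof. ∎

## Appendix F: Proof of Theorem 3

We first show that $\mathcal R(S)=s+\nu(S)$, a special case of a result of Oymak and Hassibi [17].

The error $e=X\hat\beta-X\beta^*$ is the projection of $\varepsilon$ onto $X\mathbb R_+^p-X\beta^*$. This convex set contains $0$ and is contained in $T_S$. Hence
$$\|e\|_2^2\le\langle\varepsilon,e\rangle\le\|\Pi_{T_S}\varepsilon\|_2\|e\|_2.$$
For $\beta_S^*=t\mathbf 1$ and $t\to\infty$, these sets increase to $T_S$, so eventually $e=\Pi_{T_S}\varepsilon$. Now (F1) and (B.1) give the identity. Parts (i) and (ii) follow from Theorems 1 and 2, together with $\omega(S)\le s$.

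For (iii), let $K_S=X(\mathcal T_S\cap\mathbf 1^\perp)$ and $\beta_S^*=t\mathbf 1$. Suppose first that $\hat\beta^\lambda_S\succ0$. The residual $r$ then satisfies $X_S^\top r=a\mathbf 1$ and $X_{S^c}^\top r\preceq a\mathbf 1$ with $a=n\lambda/2$. Thus $r\in K_S^\circ$, and
$$\|X\hat\beta^\lambda-X\beta^*\|_2=\|\varepsilon-r\|_2\ge\operatorname{dist}(\varepsilon,K_S^\circ).$$
Otherwise, $\hat\beta^\lambda-\beta^*\in\mathcal T_S$ has norm at least $t$. Since $X$ identifies $S$, the prediction error then has norm at least $c_Xt$, where $c_X>0$ does not depend on $\lambda$. Letting $t\to\infty$ gives $\mathcal R^{\ell_1}(S)\ge\mathbf ED(K_S)$.

If $K_S\cap\ker G_m=\{0\}$, then $G_mX$ with the row $\mathbf 1^\top$ appended identifies $S$. For a random support, (A.1) and Lemma 2(ii) therefore give
$$\mathbf P(D(K_S)\le m)\le\mathbf P(s+\omega(S)+B-1\le m).$$
Taking expectations proves (iii). ∎

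## Appendix G: Proof of Theorem 4

Put $x_j=X_j/\sqrt n$, $g=\varepsilon/\sigma$ and $\delta=\sqrt n(\hat\beta-\beta^*)/\sigma$. Fix $S\subseteq F$ with $|F|=m<n$.

If $F$ is an active set, two things hold. First, $\delta_F$ is the vector of least squares coefficients of $g$ on $(x_j)_{j\in F}$. Second, $\langle x_j,\Pi_F^\perp g\rangle\le0$ for all $j$.

Let $\gamma(F)$ be the probability of these inequalities. It is the external angle of $P=\operatorname{conv}\{0,x_1,\dots,x_p\}$ at the simplex $\operatorname{conv}\{0,x_j:j\in F\}$, and is zero if that simplex is not a face. By (F5),
$$\sum_{|F|=m}\gamma(F)\frac{\sqrt{\det\Sigma_{FF}}}{m!}\le V_m(P)\le\frac{\big(4\pi\log(p+1)\big)^{m/2}}{m!}.$$

The least squares coefficients are independent of $\Pi_F^\perp g$ and have density at most $(2\pi)^{-m/2}\sqrt{\det\Sigma_{FF}}$. The set $\{\|\delta_F\|_1\le R,\ \delta_{F\setminus S}\succeq0\}$ has volume $2^sR^m/m!$. Sum over $F$ and over $S\subseteq F$, and use $\binom ms2^s\le3^m$. This yields
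$$\mathbf P\big(\exists\,\hat\beta:\ S\subseteq F,\ |F|=m,\ \|\delta\|_1\le R\big)\le\binom ps^{-1}\Big(\frac{3eR\sqrt{2\log(p+1)}}m\Big)^m.$$
For $R=tm\binom ps^{1/m}/(12\sqrt{\log(p+1)})$, the right side is at most $t^m$. Summing over $m\ge s$ finishes the proof. ∎

## Appendix H: Proof of Theorem 5

**Step 1: Compression.** Set
$$k=\big\lceil\big((1+\theta)\sqrt{ds}+3\big)^2\big\rceil+1,\qquad m=s+k,\qquad Y=G_mX/\sqrt{nm}.$$
Then $s\le k\le(1+C\theta)ds$. Let $\bar Y$ be the mean of the columns of $Y$. Consider three properties of a support $S$.

(a) Some $w_S$ with $\|w_S\|_2\le1$ satisfies $Y_S^\top w_S=0$ and $Y_{S^c}^\top w_S\succeq\tau'\mathbf 1$, where $\tau'=c\theta\sqrt{\kappa/s}$.

(b) $\det(Y_S^\top Y_S)\ge(c\phi)^s$.

(c) At least half of the $b\in[1,2]^s$, by volume, satisfy $\|Y_Sb-\frac32s\bar Y\|_2\le15\sqrt s$.

Let $S$ satisfy (4.1), and condition on $G_mX_S$. Restrict $G_m$ to $\operatorname{span}(X_S)^\perp$ and project its image off $\operatorname{span}(Y_S)$. The result is a standard Gaussian map into a space of dimension $k$. Apply (F4) with $t=3$ to $\operatorname{cone}(Z)$, whose statistical dimension is $\nu(S)$. With probability at least $0.98$, the convex hull of the columns of $Y_{S^c}$ has distance at least $\theta\sqrt{ds/m}\,\tau(S)\ge\tau'$ from $\operatorname{span}(Y_S)$. Separation then gives (a).

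Next, $\det(Y_S^\top Y_S)/\det\Sigma_{SS}$ is distributed as a product of independent variables $\chi^2_{k+i}/m$, $1\le i\le s$. The reciprocal of each has mean at most 3. By Markov's inequality, (b) holds with probability at least $0.99$.

Finally, $\mathbf E\|Y_j\|_2^2=1$. For uniformly distributed $S$ and $b$, this implies
$$\mathbf E\|Y_Sb-\tfrac32s\bar Y\|_2^2\le(\tfrac1{12}+\tfrac94)s\le3s.$$
Two applications of Markov's inequality show that (c) fails with probability at most $0.03$ over $(Y,S)$.

We can therefore fix $Y$ so that at least a quarter of all supports satisfy (a)–(c). Only these supports are used below.

**Step 2: Separation.** For $b,b'\in[1,2]^s$, put $z=Y_Sb-\sqrt s\,w_S$ and $z'=Y_{S'}b'-\sqrt s\,w_{S'}$. By (a),
$$\|z-z'\|_2^2\ge2\sqrt s\,\langle Y_Sb-Y_{S'}b',\,w_{S'}-w_S\rangle\ge4\sqrt s\,\tau'\,|S\setminus S'|.$$
Let $r^2=\theta s^{3/2}\tau'=c\theta^2s\sqrt\kappa\le s$, and define
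$$R_S=\big\{Y_Sb-\sqrt s\,w_S+v:\ b\text{ as in (c)},\ Y_S^\top v=0,\ \|v\|_2<r\big\}.$$
If $R_S$ meets $R_{S'}$, then $|S\setminus S'|<\theta s$. Hence each point lies in at most $2^s(ep/(\theta s))^{\theta s}\le C^s(p/s)^{\theta s}$ of these sets.

**Step 3: Comparison of volumes.** Let $v_j$ be the volume of the unit ball in $\mathbb R^j$. Each $R_S$ has volume at least $\frac12(c\phi)^{s/2}v_kr^k$. All of them lie in one ball of radius $17\sqrt s$. Thus
$$\tfrac18\binom ps(c\phi)^{s/2}v_kr^k\le C^s(p/s)^{\theta s}v_m(17\sqrt s)^m.$$
Using $v_m\le v_kv_s$, $v_ss^{s/2}\le C^s$ and $k\ge s$, we obtain
$$(p/s)^{(1-\theta)s}\le\phi^{-s/2}\Big(\frac C{\theta^4\kappa}\Big)^{k/4}.$$
Taking logarithms proves the theorem. ∎

## Appendix I: Proof of Theorem 6

We bound the statistical dimension by exhibiting a point of the polar cone, as in [4].

**Lemma 3.** *Suppose that, up to positive column scaling, the design consists of an $r\times p$ matrix $W$ stacked on $\eta I_p$. Let $g\sim N(0,I_p)$, let $\alpha\in\mathbb R^r$ be a function of $g$, and put $f=W^\top\alpha$. Then*
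$$s+\nu(S)\le r+\mathbf E\Big[\eta^2\|\alpha\|_2^2+\sum_{j\in S}(g_j-f_j)^2+\sum_{j\notin S}(g_j-f_j)_+^2\Big].$$

*Proof.* Set $b_j=f_j$ on $S$ and $b_j=\min\{g_j,f_j\}$ elsewhere. Then $(-\eta\alpha,b)\in T_S^\circ$. Compute its expected squared distance from $(g',g)$, where $g'\sim N(0,I_r)$ is independent of $g$. The claim follows from (F1) and (B.1). ∎

We shall also use $\mathbf E(g_j-\lambda)_+^2\le e^{-\lambda^2/2}$ for $\lambda\ge0$. The choice $W=\sqrt\rho\,\mathbf 1^\top$, $\eta^2=1-\rho$ and $f\equiv\sqrt{2\log(p/s)}$ gives the upper bound in Section 5.2.

**Step 1: The design.** Put $\ell=\log(p/s)/d$, so that $\ell\to\infty$. Split the indices into $J=\lceil s/\sqrt\ell\rceil$ blocks whose sizes differ by at most one, and let $Q=\lceil p/J\rceil$. Set $q=s$ if $J=1$, and $q=\lceil s/J+\ell^{1/3}\rceil$ otherwise. Then
$$Jq=(1+o(1))s,\qquad J=o(s),\qquad q\le2\sqrt\ell,\qquad\log Q\le2d\ell.$$
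Define
$$H=\lceil Q^{1/d}\rceil=e^{(1+o(1))\ell},\qquad\Lambda=(2\ell^3)^q=e^{o(\ell)},\qquad\eta=H^{-2}\Lambda^{-6}.$$

By a volume argument, the unit ball of $\mathbb R^{d-1}$ contains a $1/H$-separated set $\mathcal U$ with at least $H^{d-1}$ points. Within each block, assign to the indices distinct points
$$(t_j,u_j)\in\{1/H,2/H,\dots,1\}\times\mathcal U,$$
using each value of $t$ at most $\lceil Q/H\rceil$ times.

Let $A$ be block diagonal. Its rows on each block are the evaluations of
$$t^i\quad(0\le i\le2q),\qquad t^iu\quad(0\le i<q),\qquad\|u\|_2^2.$$
These are $(d+1)q+2$ rows per block, and each column has squared norm at most $3q+2$. Let $\Gamma$ have $m_0=\lceil s/\ell\rceil$ rows of independent random entries $\pm m_0^{-1/2}$. The design is the normalized version of
$$\tilde X=\begin{pmatrix}\mathbf 1^\top\\ A/\sqrt{3q+2}\\ \Gamma\\ \eta I_p\end{pmatrix}.$$
The columns of $\tilde X$ have norms in $[1,2]$, so its first row gives the self-regularizing property.

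If $\mathbf 1^\top\delta_{S^c}=1$, then
$$1\le|\mathbf 1^\top\delta|+\sqrt s\,\|\delta\|_2\le(1+\sqrt s/\eta)\|\tilde X\delta\|_2.$$
After normalization, $s\tau^2(S)\ge\eta^2/16=e^{-(4+o(1))\ell}$ for every $S$, as claimed.

**Step 2: Most blocks are good.** Call a block *good* if it contains at most $q$ elements of $S$ and their $t$-values are pairwise at least $\ell^{-3}$ apart. Let $S_0$ be the part of $S$ in the other blocks.

Consider a random support. If $J=1$, the block contains exactly $q$ elements. Otherwise, given one element of $S$, the number of further elements in its block is hypergeometric with mean at most $s/J\le\sqrt\ell$. By Bernstein's inequality, it reaches $q$ with probability at most $\exp(-c\ell^{1/6})$.

Two random indices of a block have $t$-values within $\ell^{-3}$ with probability at most $C\ell^{-3}$. It follows that
$$\mathbf E|S_0|\le s\exp(-c\ell^{1/6})+Csq^2\ell^{-3}\le Cs\ell^{-2}.$$
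Thus all but a vanishing fraction of the supports satisfy
$$|S_0|\le s\ell^{-3/2}.\tag{I.1}$$

**Step 3: The number of false positives.** Fix $S$ satisfying (I.1). We choose $f$ in Lemma 3 block by block, using only the rows coming from $A$.

In a good block, let $(t_a,u_a)$ be the points of $S$. The absolute values of the coefficients of all Lagrange polynomials for the nodes $t_a$ sum to at most $q(2\ell^3)^{q-1}\le\Lambda$. Let $P$ and $P_g$ be the interpolation polynomials with $P(t_a)=u_a$ and $P_g(t_a)=g_a$. Both are zero if the block does not meet $S$. Set
$$f_0(t,u)=\prod_a(t-t_a)^2+\|u-P(t)\|_2^2.$$
This function is a combination of the rows of $A$, with coefficient norm at most $5\Lambda^2$. It vanishes on $S$.

At every other point of the block, $f_0\ge(H\Lambda)^{-2}$. Indeed, if $t=t_a$ for some $a$, the second term is at least $H^{-2}$. Otherwise, the nearest node is at least $1/H$ from $t$, and all other nodes are at least $1/(2\ell^3)$ from it.

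Let $\gamma$ be the largest $|g_j|$ in the block, and take
$$f=P_g+2\gamma H^2\Lambda^3f_0.$$
Since $|P_g|\le\Lambda\gamma$ on $[0,1]$, we have $f_j=g_j$ on $S$ and $f_j\ge g_j$ elsewhere in the block. Both sums in Lemma 3 therefore vanish on this block. Since $\mathbf E\gamma^2\le Cd\ell$, its contribution to $\eta^2\mathbf E\|\alpha\|_2^2$ is at most
$$C\eta^2(3q+2)H^4\Lambda^{10}d\ell\le d$$
for large $\ell$.

In every other block, take $f\equiv\sqrt{2\log Q}$. If the block contains $m\ge1$ elements of $S$, its contribution is at most
$$2\eta^2(3q+2)\log Q+m(1+2\log Q)+1\le Cmd\ell.$$
Lemma 3 and (I.1) now give
$$s+\nu(S)\le1+J\big((d+1)q+2\big)+m_0+Jd+Cds\ell^{-1/2}=(1+o(1))(d+1)s.$$

**Step 4: Conditioning on the support.** Let $\delta$ be supported on $S$. Applying the Lagrange polynomials in each good block gives
$$\|\delta_{S\setminus S_0}\|_2\le\Lambda\|A\delta\|_2.$$
If $S_0$ is empty, this already proves $\phi_{\min}(S)\ge e^{-o(\ell)}$.

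Otherwise, (I.1) implies $m_0\ge\sqrt\ell\,|S_0|$. By (F6), with probability $1-o(1)$, the smallest singular value of $\Gamma_{S_0}$ is at least $1/2$ and the operator norm of $\Gamma_S$ is at most $C\sqrt\ell$. By averaging, we can fix $\Gamma$ so that this fails for only a vanishing fraction of the supports. For the remaining ones,
$$\|\delta_{S_0}\|_2\le2\|\Gamma\delta\|_2+C\sqrt\ell\,\|\delta_{S\setminus S_0}\|_2.$$
Hence $\|\delta\|_2\le e^{o(\ell)}\|\tilde X\delta\|_2$, which gives the bound on $\phi_{\min}(S)$. ∎
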